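# An Elementary Existence Proof for Quasi-Variational Inequalities with Bounded Adaptive Constraint Sets

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the existence theorem of Lenzen, Becker, Lellmann, Petra and Schnörr for the quasi-variational inequalities of adaptive image denoising. The problem is finite-dimensional. Its constraint sets are assumed to be non-empty, closed, convex and uniformly bounded, with projections that depend continuously on the solution. No fixed point theorem is cited. Instead, we approximate the problem by a polynomial system whose leading terms are pure odd powers. Linear algebra provides a real solution of this system, and a single norm identity shows that it is an approximate fixed point.

**Keywords** Quasi-variational inequalities · solution-dependent adaptivity · existence of solutions · polynomial approximation · Brouwer's theorem

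## 1 Introduction

In its dual form, total variation denoising [21] is a least-squares problem over a convex set. Lenzen et al. [16] let this set depend on the unknown, so that the regularizer can follow the edges of the restored image. The optimality condition then becomes a quasi-variational inequality (QVI). Their main result [16, Prop. 1] states that this QVI is solvable if the constraint sets are closed, convex and uniformly bounded, contain a ball around the origin, and vary continuously.

The proof in [16] checks the hypotheses of a theorem of Chan and Pang [4], which rests on Brouwer's fixed point theorem. The passage from Brouwer's theorem to the QVI takes only a few lines, and so does the converse passage (Sect. 5.2). Hence a proof that cites Brouwer's theorem cites the whole difficulty, and a simplification has to address that part.

The present paper gives a complete proof of about one page. To solve the fixed point equation $x=T(x)$ associated with the QVI, we approximate $T$ by a polynomial map $P$ and consider

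$$x_i+x_i^N=P_i(x),\qquad i=1,\dots,m, \tag{1}$$

with $N$ odd and large. The added power serves two purposes. It dominates far from the origin, which produces a real solution and confines it. Near the origin it is negligible, so that this solution nearly satisfies $x=T(x)$.

Beyond linear algebra and compactness, we need only the Weierstrass approximation theorem and the fact that a real polynomial of odd degree has a real root. The argument uses no triangulation, retraction, Jacobian or mapping degree. It covers [16, Prop. 1] in full, allows any continuous operator, and does not need the ball around the origin.

Section 2 states the problem, and Section 3 contains the entire proof. Section 4 identifies the known ingredients and compares the proof with earlier ones. Two classical theorems are recovered in Section 5.

## 2 Problem

### 2.1 Adaptive Constraint Sets

Let $n,d\ge1$ and $m:=nd$. Given data $f\in\mathbb R^n$ and a linear operator $L:\mathbb R^m\to\mathbb R^n$, put

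$$F(p):=\tfrac12\|f-Lp\|_2^2 .$$

In denoising, $L$ is a discrete divergence and $f-Lp$ is the restored image. Each pixel $i$ carries a set-valued mapping $\mathcal D^i_{loc}:\mathbb R^m\rightrightarrows\mathbb R^d$, and the feasible set is

$$\mathcal D(p):=\mathcal D^1_{loc}(p)\times\dots\times\mathcal D^n_{loc}(p). \tag{2}$$

For a mapping $G:\mathbb R^m\to\mathbb R^m$ we consider the problem

$$\text{find }\bar p\in\mathcal D(\bar p)\text{ such that }\quad\langle G(\bar p),p-\bar p\rangle\ge0,\quad\forall p\in\mathcal D(\bar p). \tag{3}$$

The QVI of [16] is the case $G(p)=\nabla F(p)=L^\top(Lp-f)$. The feasibility condition $\bar p\in\mathcal D(\bar p)$ is implicit in [16, (13)] and explicit in [16, (15)]. It is essential, since without it any unconstrained minimizer of $F$ would be a solution.

### 2.2 Tools

The Weierstrass theorem [22, Thm. 7.32] is used in the following form: a continuous real function on a compact cube in $\mathbb R^m$ is a uniform limit of polynomials.

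We also recall two properties of the Euclidean projection $\Pi_K$ onto a non-empty closed convex set $K$:

$$\langle z-\Pi_K(z),\,q-\Pi_K(z)\rangle\le0,\quad\forall q\in K, \tag{4}$$

$$\|\Pi_K(z)-\Pi_K(z')\|_2\le\|z-z'\|_2 . \tag{5}$$

Inequality (4) is the first-order condition for the squared distance to $z$ on the segment from $\Pi_K(z)$ to $q$. For $y=\Pi_K(z)$ and $y'=\Pi_K(z')$, adding two instances of (4) gives $\|y-y'\|_2^2\le\langle z-z',y-y'\rangle$, which implies (5).

## 3 Approach

### 3.1 Existence of Solutions

**Assumption 1** For $i=1,\dots,n$:

(i) The set $\mathcal D^i_{loc}(p)$ is non-empty, closed and convex for every $p$.

(ii) Its elements have Euclidean norm at most $C$, with $C$ independent of $i$ and $p$.

(iii) For every fixed $q\in\mathbb R^d$, the mapping $p\mapsto\Pi_{\mathcal D^i_{loc}(p)}(q)$ is continuous.

This is Assumption 1 of [16], with the ball around the origin weakened to non-emptiness.

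**Proposition 1** *Let $\mathcal D$ be given by (2), let Assumption 1 hold, and let $G:\mathbb R^m\to\mathbb R^m$ be continuous. Then (3) has a solution. In particular, this holds for $G=\nabla F$, for every $f$ and every linear $L$.*

We prepare the proof with two lemmas. The first solves systems such as (1). The second is Brouwer's theorem in the form that we need.

**Lemma 1** *Let $N\ge1$ be odd, and let $h_1,\dots,h_m\in\mathbb R[x_1,\dots,x_m]$ have total degree less than $N$. Then the polynomials $g_i:=x_i^N-h_i$ have a common zero in $\mathbb R^m$.*

*Proof* For multi-indices $a\in\{0,\dots,N-1\}^m$ and $b\in\mathbb N_0^m$ we have

$$x^ag^b=x^{a+Nb}+\text{terms of lower total degree}.$$

Every exponent vector is uniquely of the form $a+Nb$. So the polynomials $x^ag^b$ arise from the monomials by a triangular change with unit diagonal, and they form a basis of $\mathbb R[x]$. Multiplication by $g_i$ raises $b_i$ by one. Hence the ideal $I=\sum_i g_i\,\mathbb R[x]$ is spanned by the basis elements with $b\ne0$, and $V:=\mathbb R[x]/I$ has the odd dimension $N^m$.

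Call a subspace of $V$ invariant if multiplication by each $x_j$ maps it into itself. Choose an invariant subspace $W$ of least odd dimension, and fix $i$. Multiplication by $x_i$ on $W$ has a characteristic polynomial of odd degree, and thus a real eigenvalue $\lambda_i$.

The image and the kernel of $x_i-\lambda_i$ on $W$ are invariant, because multiplications commute. The image is smaller than $W$, so its dimension is even. The kernel therefore has odd dimension, and so it equals $W$.

Thus each $x_i$ acts on $W$ as the scalar $\lambda_i$, and each $g_j$ acts as the scalar $g_j(\lambda)$. But $g_j$ acts as zero on $V$, and $W\neq0$. Hence $g_j(\lambda)=0$ for all $j$. $\square$

**Lemma 2** *Every bounded continuous mapping $T:\mathbb R^m\to\mathbb R^m$ has a fixed point.*

*Proof* Write $\|\cdot\|$ for the maximum norm. Replacing $T$ by $x\mapsto T(cx)/c$ with $c$ large, we may assume $\|T(x)\|\le\frac14$ for all $x$. Let $0<\varepsilon\le\frac14$. By the Weierstrass theorem, there is a polynomial map $P$ with

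$$\|P(x)-T(x)\|\le\varepsilon\qquad\text{for }\|x\|\le2. \tag{6}$$

Choose $k\ge1$ and $M$ such that each $P_i$ has degree at most $k$ and coefficients whose absolute values sum to at most $M$. Take an odd $N>k$ with $2^{N-k}\ge M$ and $2^{-N}\le\varepsilon$. Then

$$\|P(x)\|\le M\|x\|^k\le\|x\|^N\qquad\text{for }\|x\|\ge2. \tag{7}$$

Lemma 1 with $h_i=P_i-x_i$ gives a real solution $x$ of (1). As $N$ is odd, $x_i$ and $x_i^N$ have the same sign. Taking absolute values in (1) and then the maximum over $i$ yields

$$\|x\|+\|x\|^N=\|P(x)\|. \tag{8}$$

By (7) and (8), $\|x\|<2$. So (6) applies, and (8) gives $\|x\|\le\|P(x)\|\le\frac14+\varepsilon\le\frac12$. Consequently,

$$\|x-T(x)\|\le\|x-P(x)\|+\varepsilon=\|x\|^N+\varepsilon\le2\varepsilon .$$

The continuous function $\|x-T(x)\|$ therefore has infimum zero on the compact cube $\|x\|\le\frac12$, and it attains this infimum. $\square$

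*Proof of Proposition 1:* Define

$$T(p):=\Pi_{\mathcal D(p)}\big(p-G(p)\big).$$

This mapping is well defined and bounded by Assumption 1 (i), (ii). The squared distance is a sum over the pixels, so $\Pi_{\mathcal D(p)}$ acts pixel by pixel. By (iii), $\Pi_{\mathcal D(p)}(z)$ is thus continuous in $p$ for fixed $z$. With $z=p-G(p)$ and $z'=p'-G(p')$, inequality (5) gives

$$\|T(p')-T(p)\|_2\le\|z'-z\|_2+\|\Pi_{\mathcal D(p')}(z)-\Pi_{\mathcal D(p)}(z)\|_2\longrightarrow0\quad\text{as }p'\to p .$$

Hence $T$ is continuous, and Lemma 2 provides $\bar p=T(\bar p)\in\mathcal D(\bar p)$. Inequality (4) with $K=\mathcal D(\bar p)$ and $z=\bar p-G(\bar p)$ is exactly (3). $\square$

## 4 Discussion

### 4.1 Prior Work

Several ingredients of Section 3 are known.

- The passage from (3) to the mapping $T$ is the projection argument of Chan and Pang [4]; see also [8]. We have written it out, but have not shortened it.
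- The closest earlier work is the algebraic proof of the Borsuk–Ulam theorem by Knebusch [13] and by Arason and Pfister [1], presented in [10, 19, 23]. It is combined there with Weierstrass approximation, and it leads on to Brouwer's theorem. In the plane, Eisermann [7] obtains Brouwer's theorem from Sturm chains and approximation.
- After homogenization, Lemma 1 is a special case of the theorem that $m$ real forms of odd degree in $m+1$ variables have a non-trivial common real zero [3, 15].
- The basis in the proof of Lemma 1 is the simplest instance of a Gröbner basis computation. Reading off zeros as eigenvalues of multiplication operators is the method associated with Stickelberger [5, 10]. The kernel-and-image argument in odd dimension is due to Derksen [6].
- Adding dominant pure powers to obtain a convenient quotient algebra is a familiar device in computational real algebraic geometry [2].

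Our contribution is the use of system (1) together with identity (8). This leads from the easiest case of the theorem on odd forms directly to a fixed point. We have not found this argument in the literature.

### 4.2 Comparison

The complete proofs of Proposition 1 known to us combine a short reduction, such as that of [4], with a proof of Brouwer's theorem or an equivalent statement. The main elementary options are the following.

- *Combinatorial proofs* [9, 12] set up a triangulation or grid, encode the mapping by labels, prove a parity or path-following lemma, and refine the mesh.
- *Analytic proofs* [14, 18, 20] approximate by a smooth mapping, as we do. They then construct a retraction or a tangent vector field, and exclude it by an identity for integrals of Jacobians.
- *The algebraic proof* [10, 19, 23] first establishes the general theorem on odd forms, by Hilbert functions or by Bézout's theorem with multiplicities. It then passes through the Borsuk–Ulam theorem.

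In Section 3, the whole work after the approximation consists of one triangular change of basis, one eigenvalue argument and the identity (8). Since the leading terms in (1) are pure powers, there are no solutions at infinity to consider and no multiplicities to define. Since (8) locates every real solution, no boundary construction or detour through the sphere is needed. These are the respects in which the proof is simpler.

## 5 Applications

### 5.1 The Theorem of Chan and Pang

The general result quoted as Theorem 1 in [16] follows as well.

**Corollary 1** *Let $K\subset\mathbb R^m$ be non-empty, compact and convex, and let $G:\mathbb R^m\to\mathbb R^m$ be continuous. For $p\in K$, let $\mathcal D(p)\subset K$ be non-empty, closed and convex. Suppose that $p\mapsto\Pi_{\mathcal D(p)}(q)$ is continuous on $K$ for each $q\in\mathbb R^m$. Then (3) has a solution $\bar p\in K$.*

*Proof* Apply Proposition 1 with $n=1$, $d=m$ and the sets $\mathcal D(\Pi_K(p))$, which satisfy Assumption 1 by (5). The solution satisfies $\bar p\in\mathcal D(\Pi_K(\bar p))\subset K$, so $\Pi_K(\bar p)=\bar p$. $\square$

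### 5.2 Brouwer's Theorem

It is well known that existence theorems for general variational inequalities imply Brouwer's theorem; see [11]. The same is true of [16, Prop. 1], despite its convex quadratic objective.

Let $Q=[1,2]^n$, and let $\phi:Q\to Q$ be continuous. Choose $d=1$, $L=\mathrm{Id}$, $f=(2,\dots,2)^\top$ and

$$\mathcal D^i_{loc}(p):=\big[-1,\ \phi_i(\Pi_Q(p))\big].$$

These intervals satisfy Assumption 1 and contain $(-1,1)$, so all hypotheses of [16] hold. A solution of (3) with $G=\nabla F$ minimizes the convex function $F$ over $\mathcal D(\bar p)$. Therefore

$$\bar p=\Pi_{\mathcal D(\bar p)}(f)=\phi(\Pi_Q(\bar p))\in Q,$$

and so $\bar p=\phi(\bar p)$. Any proof of [16, Prop. 1] thus proves Brouwer's theorem for cubes, which is why we proved Lemma 2 instead of citing it.

## 6 Conclusion

Under Assumption 1, the adaptive denoising QVI has a solution, and this follows from polynomial approximation and linear algebra in odd dimension. The argument concerns existence only. Uniqueness and convergence of algorithms require further hypotheses, for which we refer to [16, 17].
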